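# Proper losses regret faster than 1/2-order on rough models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper loss controls the distance between a true probability vector $q$ and an estimate $\hat q$ through its surrogate regret $R(q,\hat q)$. Over the whole probability simplex, this control is of $1/2$-order at best. When the input has fewer degrees of freedom than the simplex, however, the true probability vectors fill only a curve or a surface. Does the square root persist on such a model? We answer this question for $N$ classes, $m$-dimensional $C^{1,\gamma}$ models, and $\nu$-Hölder losses. For $s<2$, some such model and loss satisfy $\|q-\hat q\|_p\le C R(q,\hat q)^{1/s}$, for every $q$ in the model and every $\hat q$ in the simplex, if and only if
$$s>1+\gamma+(1-\gamma)\frac{m}{N-1}\qquad\text{and}\qquad s\ge(1+\gamma)(1+\nu).$$
First, we prove that both conditions are necessary, including the strictness of the first. Second, we show that they are sufficient, on an arbitrarily small perturbation of any smooth model. In particular, the supremum of the orders attainable on nontrivial connected sets is $1-1/N$.

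## 1 Introduction

A loss for probabilistic prediction is *proper* if reporting the true probability vector minimizes its expectation [Sav71, GR07]. The excess expected loss of an estimate $\hat q$ under the truth $q$ is the *surrogate regret* $R(q,\hat q)$. A bound
$$\|q-\hat q\|_p\le C\,R(q,\hat q)^{1/s}\tag{1}$$
controls plug-in forecasters for classification, ranking, and learning with noisy labels all at once [Bao23, BT25]. We call $1/s$ its *order*.

Strongly proper losses satisfy (1) with order $1/2$ [Aga14]. Bao and Takatsu [BT25] described such bounds through moduli of convexity and showed that $1/2$ is optimal for a broad class of losses. In their result, $q$ ranges over the whole simplex. In a learning problem with $N$ classes and $m$-dimensional inputs, $q$ ranges only over the image of the true probability map, which we call the *model*. For a differentiable map with $m<N-1$, this is a thin set. A finite set of truths allows every order below one, whereas a segment allows only $1/2$. Since a differentiable curve looks like a segment under magnification, one might expect it to allow only $1/2$ as well.

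In this article, we show that this expectation is false, and we determine exactly which orders occur (Theorem 3). The answer depends on the dimension and smoothness of the model and on the continuity of the loss. The square root can be beaten on some $C^{1,\gamma}$ model by some $\nu$-Hölder loss precisely when
$$m<N-1\qquad\text{and}\qquad(1+\gamma)(1+\nu)<2.$$
This never happens with two classes. With three classes, every order below $2/3$ is attained along a continuously differentiable curve, and with many classes the order approaches one. To our knowledge, orders above $1/2$ were not previously known on any nontrivial connected set.

### 1.1 Organization

- §2 collects notation and basic facts on proper losses.
- §3 defines the order on a model, states the classification (Theorem 3), and compares it with earlier work.
- §4 proves necessity. Theorem 5 gives an obstruction from volume, and Theorem 6 gives one from continuity of the loss.
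- §5 proves sufficiency by corrugating a smooth model (Theorem 8).
- §6 gives examples and consequences for downstream tasks.

## 2 Background

### 2.1 Notation

Fix $N\ge2$ and put $d=N-1$. Let $\triangle\subset\mathbb R^N$ be the probability simplex and $\triangle_+$ its relative interior. The space $V=\{v\in\mathbb R^N:\sum_iv_i=0\}$ has dimension $d$. All $p$-norms are equivalent, so we use the Euclidean norm $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line. A set is *$r$-separated* if its distinct points are at distance at least $r$.

For a function $u$, the symbols $du$ and $D^2u$ stand for its first and second derivatives in a direction $v$. Thus $du^2$ and $D^2u$ are quadratic forms in $v$. An inequality involving these symbols is meant to hold for every $v$.

### 2.2 Proper losses and Jensen gaps

Every loss $\ell:\triangle\to[0,\infty]^N$ in this article is *regular*, meaning that $\ell_i(q)<\infty$ whenever $q_i>0$. It is also *proper*, meaning that
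$$R(q,\hat q):=\langle q,\ell(\hat q)\rangle-\langle q,\ell(q)\rangle\ge0\qquad(q,\hat q\in\triangle),$$
where $0\cdot\infty=0$. It is *strongly proper* if $R(q,\hat q)\ge c|q-\hat q|^2$.

For $q\in\triangle_+$, let $z(q)$ be the orthogonal projection of $-\ell(q)$ onto $V$. Then
$$\langle z(q)-z(q'),q-q'\rangle=R(q,q')+R(q',q).\tag{2}$$
The map $z$ is bounded on compact subsets of $\triangle_+$. Indeed, for any fixed $q^0\in\triangle_+$, properness gives $q_i\ell_i(q)\le\max_j\ell_j(q^0)$.

The *midpoint Jensen gap* of a function $F$ is
$$J_F(\xi,\xi')=\frac{F(\xi)+F(\xi')}2-F\Big(\frac{\xi+\xi'}2\Big).$$
It is linear in $F$. If $F$ is convex, then $J_F(\xi,\xi+tv)$ is non-decreasing in $t\ge0$. If $F$ is $C^2$ and its second derivative in the direction $v$ is at least $\lambda$ on $[\xi,\xi+v]$, then $J_F(\xi,\xi+v)\ge\lambda/8$.

A differentiable convex function $F$ on the affine hull of $\triangle$ generates a proper loss by the Savage representation
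$$\ell_i(\hat q)=\max_jF(e_j)-F(\hat q)-DF(\hat q)(e_i-\hat q).\tag{3}$$
As in [BT25, §4.2], the tangent inequality at $\hat q$, evaluated at the midpoint, gives
$$R(q,\hat q)=F(q)-F(\hat q)-DF(\hat q)(q-\hat q)\ge2J_F(q,\hat q).\tag{4}$$

## 3 Surrogate regret order on a model

Let $1\le m\le d$, and write $I=[0,1]^m$ and $n=d-m$.

**Definition 1 (Models).** Let $\gamma\in(0,1]$. An *$m$-dimensional $C^{1,\gamma}$ model* is the image $M=\pi(I)$ of a $C^{1,\gamma}$ immersion $\pi:I\to\triangle_+$. That is, $D\pi$ is $\gamma$-Hölder and is injective at every point.

**Definition 2 (Order and continuity of a loss).** A loss has *order $1/s$ on* a compact set $M\subset\triangle_+$ if there is $c>0$ such that
$$R(q,\hat q)\ge c|q-\hat q|^s\qquad(q\in M,\ \hat q\in\triangle).$$
For $\nu\in(0,1]$, a loss is *$\nu$-Hölder* if it is so on each compact subset of $\triangle_+$. Every loss counts as $0$-Hölder.

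Since $\triangle$ is bounded, having one order implies having every smaller order. Define
$$s_*:=\frac{2m+(1+\gamma)n}{d}=1+\gamma+(1-\gamma)\frac md=2-(1-\gamma)\frac nd.$$

**Theorem 3 (Attainable orders).** *Let $1\le m\le d$, $\gamma\in(0,1]$, $\nu\in[0,1]$, and $s\in(0,2)$. The following are equivalent.*

1. *Some $\nu$-Hölder proper loss has order $1/s$ on some $m$-dimensional $C^{1,\gamma}$ model.*
2. *$s>s_*$ and $s\ge(1+\gamma)(1+\nu)$.*

The threshold $s_*$ averages the exponent $2$ over the tangent directions and the exponent $1+\gamma$ over the normal directions. Our necessity proofs use only estimates $\hat q\in M$, while our construction handles all $\hat q\in\triangle$. Hence the answer is the same whether or not the estimator is constrained to the model. The proof is completed at the end of §5.

**Comparison: other ways around the square root.** Square-root lower bounds are also known for smooth margin-based losses [FW21, MMZ24]. Faster bounds come from polyhedral losses [FW21], convolutional Fenchel–Young losses [CBFA25], and low-noise conditions [BJM06]. These concern the regret of a fixed discrete task, whereas Theorem 3 concerns the probability vector itself. Scoring rules have also been tailored to information about the possible posteriors [HLSW20, CY21], with the different aim of rewarding information acquisition.

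**Comparison: singular points of convex functions.** Convex functions that leave their tangents faster than quadratically on a Cantor set are known; see, for example, [Moo15]. Buczolich and Seuret [BS17] study the dimension of the set where a convex function has a given pointwise exponent. That exponent detects fast growth in some direction along some sequence of scales. Here the growth must hold in every direction, at every scale, and at every point of a differentiable manifold.

## 4 Lower bounds: Volume and continuity

### 4.1 The volume obstruction

We begin with the usual volume count for a gradient map, which applies to any set.

**Proposition 4 (Arbitrary sets).** *If a loss has order $1/s$ on a compact set $M\subset\triangle_+$ of upper box dimension $D>0$, then $s\ge1+D/d$.*

**Proof.** Let $s'>\max\{s,1\}$. By (2) and the Cauchy–Schwarz inequality, $|z(q)-z(q')|\ge c|q-q'|^{s'-1}$ on $M$. Since $z(M)$ is bounded, a $\delta$-separated subset of $M$ has $O(\delta^{-d(s'-1)})$ points. Hence $D\le d(s'-1)$. Let $s'\downarrow\max\{s,1\}$ and use $D>0$. ∎

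Smoothness of the model strengthens this bound, and the stronger bound holds at almost every point.

**Theorem 5 (Volume obstruction).** *Let $m<d$ and $\gamma\in(0,1)$, and let $\pi:I\to\triangle_+$ be a $C^{1,\gamma}$ immersion. For every proper loss and almost every $x\in I$,*
$$\liminf_{x'\to x}\frac{R(\pi(x),\pi(x'))}{|\pi(x)-\pi(x')|^{s_*}}=0.$$
*In particular, order $1/s$ on $\pi(I)$ forces $s>s_*$.*

The proof replaces the balls implicit in Proposition 4 by sets elongated in the normal directions. To exclude $s_*$ itself, we adapt the chaining idea behind Sard's theorem at critical smoothness [Bat93].

**Proof.** Put $\alpha=s_*-1$. Then $\gamma<\alpha<1$ and $m\alpha+n(\alpha-\gamma)=m$.

The set where the lower limit is positive is a countable union of sets $E$ on which $R(\pi(x),\pi(x'))\ge c|x-x'|^{1+\alpha}$ for all $x,x'\in E$. We show that each such $E$ is null. By (2), a suitable constant multiple $z_x$ of $z(\pi(x))$ is bounded and satisfies
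$$\langle z_x-z_{x'},\pi(x)-\pi(x')\rangle\ge3|x-x'|^{1+\alpha}\qquad(x,x'\in E).\tag{5}$$

Let $\Lambda\ge1$ bound the Hölder constant of $D\pi$. For $\delta>0$, define a norm on $V$ by
$$\|v\|_{x,\delta}=\delta^{-\alpha}|D\pi(x)^\top v|+\Lambda\delta^{\gamma-\alpha}|v|.$$
With $r=|x-x'|$, these norms have the following properties.

- **(N1)** If $r\ge\delta$, then $|\langle v,\pi(x')-\pi(x)\rangle|\le|D\pi(x)^\top v|\,r+\Lambda|v|\,r^{1+\gamma}\le\|v\|_{x,\delta}\,r^{1+\alpha}$.
- **(N2)** $\|v\|_{x',\delta}\le(1+(r/\delta)^\gamma)\|v\|_{x,\delta}$.
- **(N3)** If $0<t\le1$, then $t^{\gamma-\alpha}\|v\|_{x,\delta}\le\|v\|_{x,t\delta}\le t^{-\alpha}\|v\|_{x,\delta}$.
- **(N4)** If $\delta\le1$, the unit ball has volume at least $c\delta^m$. Indeed, it contains every vector whose tangent part has length at most $c\delta^\alpha$ and whose normal part has length at most $c\delta^{\alpha-\gamma}$.

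Set
$$B(x,\delta)=\{\zeta\in V:\|\zeta-z_x\|_{x,\delta}<1\},\qquad Z_\delta=\bigcup_{x\in E}B(x,\delta).$$
These sets are open and bounded, and they increase with $\delta$. Write $z_x-z_{x'}=(z_x-\zeta)+(\zeta-\zeta')+(\zeta'-z_{x'})$. Then (5) and (N1) give
$$\zeta\in B(x,\delta),\quad\zeta'\in B(x',\delta),\quad\|\zeta-\zeta'\|_{x,\delta}\le1\quad\Longrightarrow\quad|x-x'|<\delta.\tag{6}$$
Fix $\eta,\delta\in(0,1)$, and call $x\in E$ *full* if $B(x,\delta)\subset Z_{\eta\delta}$.

*Full points.* Let $x$ be full and $\zeta\in B(x,\delta)\cap B(x'',\eta\delta)$. Divide $[z_x,\zeta]$ into $K=\lceil2\eta^{-\alpha}\rceil\le3\eta^{-\alpha}$ equal parts, with endpoints $\zeta_0=z_x,\dots,\zeta_K=\zeta$. Choose $x_i\in E$ with $\zeta_i\in B(x_i,\eta\delta)$, taking $x_0=x$ and $x_K=x''$.

By (6), $|x-x_i|<\delta$. Hence (N2) and (N3) give
$$\|\zeta_{i+1}-\zeta_i\|_{x_i,\eta\delta}\le2\eta^{-\alpha}/K\le1.$$
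Applying (6) at scale $\eta\delta$, we obtain $|x_{i+1}-x_i|<\eta\delta$. Therefore $|x-x''|<3\eta^{1-\alpha}\delta$.

Consequently, if $x,x'$ are full and $B(x,\delta)$ meets $B(x',\delta)$, then $|x-x'|<6\eta^{1-\alpha}\delta$. By (N4), a $6\eta^{1-\alpha}\delta$-separated set of full points has at most $C\delta^{-m}$ elements. Thus the full points have outer measure at most $C\eta^{(1-\alpha)m}$, with $C$ independent of $\eta$ and $\delta$.

*The remaining points.* If $x$ is not full, choose $\zeta_x\in B(x,\delta)\setminus Z_{\eta\delta}$. Put
$$A=2^{1/(\alpha-\gamma)},\qquad\varepsilon=\frac{\eta^\alpha}{2(1+A^\gamma)},\qquad O_x=\{\zeta:\|\zeta-\zeta_x\|_{x,\delta}<\varepsilon\}.$$
By (N3), $O_x\subset B(x,A\delta)$. Suppose that some $\zeta\in O_x$ belongs to $B(x',\eta\delta/A)$. Then $|x-x'|<A\delta$ by (6), and (N2) and (N3) give
$$\|\zeta_x-z_{x'}\|_{x',\eta\delta}<\eta^{-\alpha}(1+A^\gamma)\varepsilon+\tfrac12=1.$$
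This contradicts the choice of $\zeta_x$. Hence $O_x\subset Z_{A\delta}\setminus Z_{\eta\delta/A}$.

For an $A\delta$-separated set of non-full points, the sets $O_x$ are disjoint by (6), and each has volume at least $c\varepsilon^d\delta^m$. The non-full points therefore have outer measure at most
$$C_\eta\big(\operatorname{vol}Z_{A\delta}-\operatorname{vol}Z_{\eta\delta/A}\big).$$
This tends to zero as $\delta\downarrow0$, because $\operatorname{vol}Z_\delta$ is finite and monotone in $\delta$. Letting $\delta\downarrow0$ and then $\eta\downarrow0$ shows that $E$ is null. ∎

### 4.2 The continuity obstruction

For a $\nu$-Hölder loss, (2) immediately gives $s\ge1+\nu$. In fact, the smoothness exponents of the loss and the model multiply.

**Theorem 6 (Continuity obstruction).** *Let $\gamma,\nu\in(0,1]$. If a $\nu$-Hölder loss has order $1/s$ on a $C^{1,\gamma}$ model, then $s\ge\min\{2,(1+\gamma)(1+\nu)\}$.*

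We combine dyadic refinement, as in Young integration [You36], with a form of the standard cocoercivity inequality for gradients. The lemma is proved in Appendix A.

**Lemma 7.** *Let $\ell$ be $\nu$-Hölder and $M\subset\triangle_+$ compact. There are $t_0,C>0$ such that*
$$t\,|z(q')-z(q)|\le R(q',q)+Ct^{1+\nu}\qquad(q,q'\in M,\ 0<t\le t_0).$$

**Proof of Theorem 6.** Put $\bar s=(1+\gamma)(1+\nu)$, and suppose that $s<\min\{2,\bar s\}$. Choose $\varepsilon>0$ with $2^s<4-2\varepsilon$.

Consider the curve $q(t)=\pi(t,0,\dots,0)$. Let $D_j$ be the average of $\langle\Delta z,\Delta q\rangle$ over the dyadic intervals of length $h=2^{-j}$, where $\Delta z$ and $\Delta q$ are the increments of $z(q(t))$ and $q(t)$. By (2) and the immersion property, $D_j\ge c2^{-sj}$ for large $j$.

Let $(z_1,q_1)$ and $(z_2,q_2)$ be the increments over the two halves of a dyadic interval of length $2h$. Then
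$$2\langle z_1,q_1\rangle+2\langle z_2,q_2\rangle=\langle z_1+z_2,q_1+q_2\rangle+\langle z_1-z_2,q_1-q_2\rangle.$$
We have $|q_1-q_2|\le\Lambda h^{1+\gamma}$, where $\Lambda\ge1$ bounds the Hölder constant of $D\pi$. For large $j$, Lemma 7 with $t=\Lambda h^{1+\gamma}/\varepsilon$, together with (2), gives
$$\Lambda h^{1+\gamma}|z_i|\le\varepsilon\langle z_i,q_i\rangle+C_\varepsilon h^{\bar s}.$$
Averaging yields $(4-2\varepsilon)D_j\le D_{j-1}+C_\varepsilon2^{-\bar sj}$. Hence
$$2^{sj}D_j\le\frac{2^s}{4-2\varepsilon}\,2^{s(j-1)}D_{j-1}+o(1).$$
It follows that $2^{sj}D_j\to0$, a contradiction. ∎

## 5 Regret bounds: Corrugated models

Until the proof of Theorem 3 at the end of this section, we assume that
$$m<d,\qquad0<\gamma<1,\qquad s_*<s<2,\qquad\nu=\frac{s}{1+\gamma}-1\in(0,1).$$

**Theorem 8 (Fast models near every smooth model).** *Let $\pi_0:I\to\triangle_+$ be a smooth immersion. Arbitrarily close to $\pi_0$ in the $C^{1,\gamma}$ norm, there is a $C^{1,\gamma}$ immersion $\pi$ such that some strongly proper loss has order $1/s$ on $\pi(I)$. This loss is bounded and $\nu$-Hölder on all of $\triangle$.*

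We first treat a flat model. Write $\xi=(x,y)\in\mathbb R^m\times\mathbb R^n$.

**Proposition 9 (The flat case).** *There are $G\in C^{1,\gamma}(\mathbb R^m;\mathbb R^n)$ and a convex function $f\in C^{1,\nu}_{\mathrm{loc}}(\mathbb R^d)$ such that*
$$J_f(\xi,\xi+v)\ge c|v|^s\qquad\text{for all }\xi=(x,G(x))\text{ and }|v|\le1.$$

The idea of adding ever finer corrugations comes from the isometric embeddings of Nash and Kuiper [Nas54, Kui55]; see [CDS12] for its Hölder version. Here the corrugations serve a different purpose. A convex function can concentrate its curvature across a thin tube, but not along it. A corrugation tilts the next tube, so curvature across two successive tubes yields curvature in a tangent direction. Cycling through all directions reaches the threshold of Theorem 5.

### 5.1 Corrugations and tubes

Let $b\ge4$, to be chosen later, and set
$$a_k=b^{-(1+\gamma)k},\qquad\theta=b^{-(1-\gamma)}.$$
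Let $\varphi$ be the convolution of $\operatorname{dist}(\cdot,\mathbb Z)$ with a smooth probability density supported in $[-b^{-n}/4,b^{-n}/4]$. Then $\varphi$ is $1$-periodic, and
$$0\le\varphi\le\tfrac12,\qquad|\varphi'|\le1,\qquad\int_0^1|\varphi''|\le4,\qquad\int_0^1(1-\varphi'^2)\le b^{-n}.$$
Thus the continuous periodic function
$$h=|\varphi''|+b^n(1-\varphi'^2)\ge0$$
has mean $\bar h\le5$.

For $k\ge1$, let $i(k)\in\{1,\dots,m\}$ and $j(k)\in\{1,\dots,n\}$ be congruent to $k$ modulo $m$ and $n$, respectively. Define
$$t_k=b^kx_{i(k)},\qquad g_k=a_k\varphi(t_k),\qquad G_k=\sum_{l<k}g_l\,e_{j(l)},\qquad G=\lim_{k\to\infty}G_k.$$
The deviation from the $k$-th graph and the tube around that graph are
$$U_k=y-G_k(x),\qquad T_k=\{|U_k|\le3a_k\}.$$
Since $3a_{k+1}+a_k/2\le2a_k$, we have
$$T_{k+1}\subset\{|U_k|\le2a_k\}\subset T_k.\tag{7}$$

Let $u_k$ be the $j(k)$-th coordinate of $U_{k+1}$. The next $n-1$ corrugations leave this coordinate unchanged, so $u_k$ is a coordinate of each of $U_{k+1},\dots,U_{k+n}$. For $k>n$, the coordinates of $U_k$ are $u_{k-n},\dots,u_{k-1}$ in some order, and
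$$u_k=u_{k-n}-g_k.\tag{8}$$

We measure curvature on $T_k$ against the quadratic form
$$Q_k=|dx|^2+b^{2\gamma k}|dU_k|^2+\sum_{l<k}\theta^{k-l}H_l,\qquad\text{where }H_l=h(t_l)\,dx_{i(l)}^2.$$

### 5.2 Gain and cost of curvature

We use three auxiliary functions.

- Let $\chi:\mathbb R^n\to[0,1]$ be a fixed smooth function, equal to one on the closed ball of radius $2$ and supported in the ball of radius $3$.
- Let $P$ be the periodic function with $P''=h-\bar h$ and $P(0)=0$. Then $|P|,|P'|\le10$.
- Take a continuous even function $\tau$ with $\mathbf 1_{[-3,3]}\le\tau\le\mathbf 1_{[-4,4]}$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(t)=\sum_{j=1}^na_j^{-1}\tau(t/a_j)$. Then $|\Phi'|\le4n$.

Now set
$$\psi_k=\chi(U_k/a_k)\,\big[\Phi(u_k/a_k)+(4n+1)P(t_k)\big],$$
$$W_k=\mathbf 1_{T_{k+1}}\big[\Phi''(u_k/a_k)\,b^{2\gamma k}du_k^2+H_k\big]\ge0.$$
The function $\psi_k$ gains the curvature $W_k$ at the cost of a bounded multiple of $Q_k$. This computation is deferred to Appendix A.

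**Lemma 10 (Cost of one step).** *There is $C_0$, independent of $b$ and $k$, such that*
$$b^{-2k}D^2\psi_k\ge W_k-C_0\mathbf 1_{T_k}Q_k.$$

The gains of the earlier steps cover this cost. The next lemma is where $s_*$ enters the construction.

**Lemma 11 (Gain of the earlier steps).** *For $k>d$,*
$$\mathbf 1_{T_k}Q_k\le7\sum_{l<k}b^{(s_*-2)(k-l)}W_l.$$

**Proof.** We work at a point of $T_k$. Let $l<k$ and $j=\min\{k-l,n\}$. Since $T_k\subset T_{l+j}$ and $u_l$ is a coordinate of $U_{l+j}$, we have $|u_l|\le3a_la_j$. Hence $\Phi''(u_l/a_l)\ge a_j^{-1}$, which gives
$$b^{2\gamma(l+j)}du_l^2\le\theta^jW_l,\qquad H_l\le W_l.\tag{9}$$
The last two parts of $Q_k$ therefore satisfy
$$b^{2\gamma k}|dU_k|^2\le\sum_{l=k-n}^{k-1}\theta^{k-l}W_l,\qquad\sum_{l<k}\theta^{k-l}H_l\le\sum_{l<k}\theta^{k-l}W_l.$$

The first part is $|dx|^2=\sum_{l=k-m}^{k-1}dx_{i(l)}^2$. Each index $l$ in this sum exceeds $n$, so (8) gives
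$$\varphi'(t_l)\,dx_{i(l)}=b^{\gamma l}(du_{l-n}-du_l).$$
Using $1\le\varphi'^2+b^{-n}h$, then (9) and $b^{-n}\le\theta^n$, we obtain
$$dx_{i(l)}^2\le2b^{2\gamma l}du_l^2+2b^{2\gamma l}du_{l-n}^2+b^{-n}H_l\le3\theta^{\min\{k-l,n\}}W_l+2\theta^nW_{l-n}.$$

Both $l$ and $l-n$ are at least $k-d$, and $\min\{r,n\}\ge rn/d$ for $1\le r\le d$. Thus the total coefficient of any $W_l$ in these estimates is at most $(1+1+3+2)\theta^{(k-l)n/d}$. Finally, $\theta^{n/d}=b^{s_*-2}$. ∎

### 5.3 Construction of the loss

We need one standard fact about lacunary series, also proved in Appendix A.

**Lemma 12.** *Let $\rho,\mu\in(0,1)$. If $C^2$ functions $F_k$ on a Euclidean space satisfy $\sup\|D^iF_k\|\le C\rho^{k(1+\mu-i)}$ for $i=0,1,2$, then $\sum_kF_k\in C^{1,\mu}$.*

**Proof of Proposition 9.** Since $s>s_*$, we can fix $b\ge4$ with
$$7(C_0+1)\sum_{r\ge1}b^{(s_*-s)r}\le1.$$
From now on, constants may depend on $b$.

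*Convexity.* Multiply Lemma 11 by $b^{(2-s)k}$ and sum. For every $K>d$, this gives
$$(C_0+1)\sum_{d<k\le K}b^{(2-s)k}\mathbf 1_{T_k}Q_k\le\sum_{l<K}b^{(2-s)l}W_l.$$
Each $Q_k$ has bounded coefficients, so we can choose $A$ with $2A|d\xi|^2\ge(C_0+1)\sum_{k\le d}b^{(2-s)k}Q_k$. Put
$$f_K=A|\xi|^2+\sum_{k\le K}b^{-sk}\psi_k.$$
Lemma 10 now yields
$$D^2f_K\ge\sum_{k\le K}b^{(2-s)k}\mathbf 1_{T_k}Q_k.\tag{10}$$
The functions $\psi_k$ are uniformly bounded. Hence $f_K$ converges uniformly to a convex function $f$.

*Regularity.* We have $\|D^ig_k\|\le Cb^{-k(1+\gamma-i)}$ for $i=0,1,2$, so $G\in C^{1,\gamma}$ by Lemma 12.

The functions $U_k/a_k$, $u_k/a_k$, and $t_k$ have first derivatives of size $O(a_k^{-1})$ and second derivatives of size $O(a_k^{-2})$. Thus $\|D^i\psi_k\|\le Ca_k^{-i}$ for $i=0,1,2$. Since $b^{-sk}=a_k^{1+\nu}$, Lemma 12 gives $f\in C^{1,\nu}_{\mathrm{loc}}$.

*Growth.* By the bounds on $Dg_k$ and the Hölder continuity of $DG$, there is $C_1\ge1$ such that
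$$\|DG_k(x')-DG(x)\|\le C_1b^{-\gamma k}\qquad\text{whenever }|x'-x|\le b^{-k}.$$
Fix $\xi=(x,G(x))$. For $v=(v_x,v_y)$, put
$$w=v_y-DG(x)v_x,\qquad[v]_k=b^k|v_x|+a_k^{-1}|w|.$$

Suppose first that $[v]_k=1/C_1$. Along $[\xi,\xi+v]$, we have $|dU_k(v)-w|\le C_1b^{-\gamma k}|v_x|$, and hence $|dU_k(v)|\le C_1a_k[v]_k=a_k$. Also $|U_k(\xi)|\le\frac12\sum_{l\ge k}a_l\le a_k$. The segment therefore lies in $T_k$. On this segment,
$$b^{-k}[v]_k\le(1+C_1)|v_x|+b^{\gamma k}|dU_k(v)|\le(2+C_1)\,Q_k(v)^{1/2}.$$
Applying (10) and letting $K\to\infty$, we obtain
$$J_f(\xi,\xi+v)\ge cb^{-sk}.\tag{11}$$
Since the Jensen gap increases along rays, (11) holds whenever $[v]_k\ge1$.

Given $0<|v|\le1$, take the least $k\ge1$ with $[v]_k\ge1$. Then $|v|\le Cb^{-k}$. This is trivial for $k=1$, and otherwise it follows from $[v]_{k-1}<1$. Thus (11) gives $J_f(\xi,\xi+v)\ge c|v|^s$. ∎

**Proof of Theorem 8.** Identify the affine hull of $\triangle$ isometrically with $\mathbb R^d$. Extend $\pi_0$ to an immersion of a slightly larger cube. Since the cube is contractible, this immersion has a smooth normal frame $\mathbf n_1,\dots,\mathbf n_n$. With $G$ and $f$ from Proposition 9, set
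$$\Psi(x,y)=\pi_0(x)+\varepsilon\sum_jy_j\mathbf n_j(x),\qquad\pi(x)=\Psi(x,G(x)).$$
For small $\varepsilon>0$, the map $\Psi$ is a local diffeomorphism at each point of $\Gamma=\{(x,G(x)):x\in I\}$ and sends $\Gamma$ into $\triangle_+$. Hence $\pi$ is a $C^{1,\gamma}$ immersion within $C\varepsilon$ of $\pi_0$ in the $C^{1,\gamma}$ norm.

*Local generators.* Fix $\xi_0\in\Gamma$ and put $q_0=\Psi(\xi_0)$. Let $\Theta$ be the smooth local inverse of $\Psi$ with $\Theta(q_0)=\xi_0$. Write $B_r$ for the open ball of radius $r$ about $q_0$. Choose $\rho$ so small that $\Theta$ is defined near $\overline{B_{3\rho}}$ and maps it bi-Lipschitzly onto a set of diameter at most one. On this ball,
$$\Big|\Theta\Big(\frac{q+q'}2\Big)-\frac{\Theta(q)+\Theta(q')}2\Big|\le C|q-q'|^2.$$
Since $f$ is locally Lipschitz, for large $A_1$ the function $F_0=f\circ\Theta+A_1|\cdot|^2$ satisfies
$$J_{F_0}(q,q')\ge J_f(\Theta(q),\Theta(q'))\ge0.$$
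Thus $F_0$ is convex and $C^{1,\nu}$ on $B_{3\rho}$. Proposition 9 gives
$$J_{F_0}(q,q')\ge c|q-q'|^s\qquad\text{if }q\in B_\rho,\ \Theta(q)\in\Gamma,\ |q-q'|\le\rho.\tag{12}$$

*Extension.* Take a smooth convex function $\vartheta$ that equals $|\cdot|$ outside $[-1,1]$. The function $(t,t')\mapsto\frac12\big(t+t'+\vartheta(t-t')\big)$ is smooth, convex, and non-decreasing in each variable. Apply it to $F_0$ and the paraboloid $A_2(|q-q_0|^2-5\rho^2)$.

For large $A_2$, the result equals $F_0$ on $B_{2\rho}$ and equals the paraboloid where $|q-q_0|^2\ge6\rho^2$. It therefore extends to a convex $C^{1,\nu}_{\mathrm{loc}}$ function on $\mathbb R^d$ that still satisfies (12).

*Summation.* Finitely many of the open sets $\Theta(B_\rho)$ cover $\Gamma$. Let $F$ be the sum of the corresponding extensions and $|\cdot|^2$. Then
$$J_F(q,\hat q)\ge c|q-\hat q|^s\qquad(q\in\pi(I),\ \hat q\in\triangle).$$
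Indeed, (12) handles nearby pairs, and the quadratic term handles all others. By (4), the loss (3) generated by $F$ has order $1/s$ on $\pi(I)$. It is strongly proper because of the quadratic term, and it is bounded and $\nu$-Hölder on $\triangle$ because $F\in C^{1,\nu}_{\mathrm{loc}}$. ∎

**Proof of Theorem 3.** Assume the first statement. Proposition 4 and $s<2$ force $m<d$. If $\gamma=1$, applying Theorem 5 with every smaller exponent gives $s\ge2$, which is impossible. Hence $\gamma<1$, and Theorem 5 gives $s>s_*$. The inequality $s\ge(1+\gamma)(1+\nu)$ follows from Theorem 6 if $\nu>0$, and from $s_*\ge1+\gamma$ if $\nu=0$.

Conversely, assume the second statement. Then $s_*<2$, which forces $m<d$ and $\gamma<1$. Theorem 8 provides a model and a loss with Hölder exponent $s/(1+\gamma)-1\ge\nu$. ∎

## 6 Examples

Table 1 lists some cases of Theorem 3.

**Table 1.** Orders $\beta=1/s>1/2$ attained by some model and loss.

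| Setting | Attainable orders |
|---|---|
| $m=N-1$, including $N=2$ | none |
| $\gamma=1$, including all $C^2$ models | none |
| $\nu=1$, including the log and Brier losses | none |
| $N=3$, $m=1$, $\nu=0$ | $\beta<2/(3+\gamma)$ |
| $m=1$, $\nu=0$ | $\beta<(N-1)/(N+(N-2)\gamma)$ |
| $N\ge4$, $m=1$, $\gamma=\nu=1/4$ | $\beta\le16/25$ |

**Connected sets.** A compact connected subset of $\triangle_+$ with more than one point has upper box dimension at least one. By Proposition 4, no loss has order above $1-1/N$ on it. Conversely, taking $m=1$ and $\gamma$ small shows that every order below $1-1/N$ is attained on a continuously differentiable curve. For $N=2$, this supremum is the familiar $1/2$.

**Three classes.** If $\pi_0$ is a segment, the model of Theorem 8 is an affine image of the graph of the Weierstrass-type function
$$G(x)=\sum_{k\ge1}b^{-(1+\gamma)k}\varphi(b^kx).$$
For $\gamma=1/5$ and large $b$, it admits a $7/18$-Hölder loss of order $3/5$. By Theorem 6, no loss with a larger Hölder exponent attains this order on it.

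**Perturbed log loss.** Regrets add when losses are added. Adding an arbitrarily small positive multiple of the loss in Theorem 8 to the log loss therefore preserves Pinsker's inequality everywhere and gives order $1/s$ on the model.

**Downstream tasks.** Let $M$ and $\ell$ be as in Theorem 8. Suppose that the true probability vector $q(X)$ of a random input $X$ lies in $M$ almost surely. For every measurable estimator $\hat q$, Jensen's inequality gives
$$\mathbb E\|q(X)-\hat q(X)\|_p\le C\,\big(\mathbb E\,R(q(X),\hat q(X))\big)^{1/s}.$$
The expectation on the right is the excess full risk. For any decision problem with finitely many actions and costs in $[0,1]$, the conditional regret of the plug-in action is at most $\|q-\hat q\|_1$. Hence all these tasks inherit the order $1/s$ from one loss, with one constant and without a margin condition.

## 7 Conclusion

We determined all orders above $1/2$ that a proper loss can have on a $C^{1,\gamma}$ model, including both endpoint cases. The exponent $s_*$ set by volume is never attained below $2$. The exponent $(1+\gamma)(1+\nu)$ set by continuity is attained whenever it lies in $(s_*,2)$.

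The obstructions apply to every model. The fast bounds hold on the models we construct, with a loss adapted to each, and their constants depend on the model. They concern expected regret and do not by themselves imply faster learning from samples. The best order on a prescribed rough model, such as a sample path of a Gaussian process, remains to be found.

## Appendix A. Deferred proofs

**Proof of Lemma 7.** Choose $t_0$ so that the closed $t_0$-neighborhood of $M$ in the affine hull of $\triangle$ lies in $\triangle_+$. We may assume that $z(q')\ne z(q)$. Let $u$ be the unit vector in the direction of $z(q')-z(q)$, and put $\tilde q=q'-tu$. Expanding the definition of $R$ gives
$$R(q',q)=R(q',\tilde q)+R(\tilde q,q)+\langle z(\tilde q)-z(q),q'-\tilde q\rangle.$$
The first two terms are nonnegative. The third is at least $t|z(q')-z(q)|-Ct^{1+\nu}$, since $|z(\tilde q)-z(q')|\le Ct^\nu$. ∎

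**Proof of Lemma 10.** In this proof, all constants depend only on $n$ and $\chi$. Both sides vanish outside $T_k$, so we work on $T_k$. We have
$$dg_l=b^{-\gamma l}\varphi'(t_l)\,dx_{i(l)},\qquad|D^2g_l|\le b^{(1-\gamma)l}H_l.$$
The definition of $Q_k$ then gives
$$a_k^{-1}|dU_k|\le b^kQ_k^{1/2},\qquad a_k^{-1}|D^2U_k|\le b^{2k}Q_k.$$
Hence $\chi_k:=\chi(U_k/a_k)$ satisfies
$$|d\chi_k|\le Cb^kQ_k^{1/2},\qquad|D^2\chi_k|\le Cb^{2k}Q_k.$$
Since $u_k$ is a coordinate of $U_k$ minus $g_k$, we also have
$$|u_k|\le4a_k,\qquad a_k^{-1}|du_k|\le2b^kQ_k^{1/2},\qquad a_k^{-1}|D^2u_k|\le b^{2k}(Q_k+H_k).$$

Put $w_k=\Phi(u_k/a_k)+(4n+1)P(t_k)$. The bounds on $\Phi'$, $P$, and $P'$ give $|w_k|\le C$ and $|dw_k|\le Cb^kQ_k^{1/2}$. Using $\bar h\le5$, we further obtain
$$\begin{aligned}b^{-2k}D^2w_k&\ge\Phi''(u_k/a_k)\,b^{2\gamma k}du_k^2-4n(Q_k+H_k)+(4n+1)(H_k-5Q_k)\\&\ge\big[\Phi''(u_k/a_k)\,b^{2\gamma k}du_k^2+H_k\big]-CQ_k.\end{aligned}$$
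The bracket is nonnegative, and $\mathbf 1_{T_{k+1}}\le\chi_k\le1$ by (7). Substituting these estimates into
$$D^2\psi_k=\chi_kD^2w_k+2\,d\chi_k\,dw_k+w_kD^2\chi_k$$
proves the lemma. ∎

**Proof of Lemma 12.** The series and its first derivatives converge uniformly. At two points at distance $r\le1$, the derivatives of the sum differ by at most
$$C\sum_k\min\{\rho^{k\mu},\,r\rho^{k(\mu-1)}\}.$$
Splitting the sum according to whether $\rho^k\le r$ gives two geometric series, each bounded by $Cr^\mu$. ∎
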